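# Learning General Halfspaces with Adversarial Label Noise via Wider Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task of learning a halfspace with arbitrary threshold from Gaussian examples when an $\epsilon$-fraction of the labels is adversarial. Diakonikolas, Kontonis, Tzamos, and Zarifis (2022) proved that online gradient descent on ramp losses reaches error $O(\epsilon)$ with $\widetilde O(d/\epsilon^2)$ samples and $O(\log^4(1/\epsilon))$ steps. We give a short, self-contained proof of their theorem, which also lowers the number of steps to $O(\log(1/\epsilon))$. The idea is to widen the ramp until its gradient approximates, up to a known factor, the correction that the current weight vector needs. This one estimate handles the initialization and every later step.

## 1. Introduction

This paper simplifies the analysis of gradient descent for noisy linear classification. We first recall the problem and the source of its difficulty.

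### 1.1. Background and Motivation

A *halfspace*, or Linear Threshold Function (LTF), is a classifier $\mathbf x\mapsto\mathrm{sign}(\mathbf w\cdot\mathbf x+t)$ with unit weight vector $\mathbf w\in\mathbb R^d$ and threshold $t$. The constant classifiers correspond to $t=\pm\infty$.

**Definition 1.1** (Adversarial Label Noise)**.** A distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ is *$\epsilon$-corrupted* if its $\mathbf x$-marginal is $\mathcal N(\mathbf 0,\mathbf I)$ and some halfspace satisfies $\mathbf{Pr}_{(\mathbf x,y)\sim\mathcal D}[\mathrm{sign}(\mathbf w^*\cdot\mathbf x+t^*)\ne y]\le\epsilon$. Given $\epsilon$ and i.i.d. samples from $\mathcal D$, the learner must find a halfspace with error at most $C\epsilon$, for a universal constant $C$.

**General vs Homogeneous Halfspaces** For $t^*=0$, the standard method restricts attention to a shrinking band around the current decision boundary (Awasthi et al., 2017). For large $|t^*|$, the Gaussian density varies sharply across such a band, and the smaller class may have mass comparable to $\epsilon$. Diakonikolas et al. (2018) gave the first polynomial-time learner for arbitrary thresholds. Diakonikolas et al. (2022), henceforth DKTZ, then showed that online gradient descent suffices.

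**Motivation** The DKTZ algorithm is short, but its analysis is long. It places a narrow band at a position determined by a guess of the angle between the current vector and $\mathbf w^*$. The gradient is shown to help when this guess has relative error $O(1/\log(1/\epsilon))$. At other times it may point the wrong way, so the steps must be small and the guess must change slowly.

*Can a single band serve all angles below a given bound?*

We show that it can, and that most of the analysis then becomes unnecessary.

### 1.2. Our Results and Techniques

We prove the main theorem of DKTZ (their Theorem 1.2) with fewer iterations. The detailed statement is Theorem 4.1.

**Theorem 1.2** (Online Gradient Descent Learner)**.** *Let $\epsilon,\delta\in(0,1/2)$ and let $\mathcal D$ be $\epsilon$-corrupted. From $N=O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon^2)$ samples one can construct a threshold $t$ and $T=O(\log(1/\epsilon))$ non-convex losses with the following property. With probability at least $1-\delta$, the last iterate of Online Projected Gradient Descent on these losses satisfies $\mathbf{Pr}[\mathrm{sign}(\mathbf w^{(T)}\cdot\mathbf x+t)\ne y]\le C\epsilon$, for a universal constant $C$. The runtime is $O(Nd\log(1/\epsilon))$.*

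We keep the DKTZ family of losses and their update rule. We choose the centers and widths of the ramps, the step size, and the stopping time differently.

**Discussion** Suppose that $\|\mathbf w-\mathbf w^*\|\le\sigma$. Conditioned on $\mathbf x$ lying on the true boundary $\mathbf w^*\cdot\mathbf x+t=0$, the score $\mathbf w\cdot\mathbf x+t$ is Gaussian. Its mean has magnitude at most $|t|\sigma^2$, and its standard deviation is at most $\sigma$. We therefore use the band

$$|\mathbf w\cdot\mathbf x+t|\le\sigma r,\qquad r=2+|t|\sigma .$$

It captures 95% of the true boundary, whatever the actual angle is. As a result, the clean negative gradient is within 5% of $2\varphi(t)$ times the component of $\mathbf w^*$ orthogonal to $\mathbf w$, where $\varphi$ is the normal density. A step of size $1/(2\varphi(t))$ supplies almost all of this missing component.

The band can be heavier than $\sigma\varphi(t)$ by a factor of $e^{O(r^2)}$. However, the noise grows only with the square root of the logarithm of this factor, so it costs $O(r\epsilon)$ plus a small fraction of $\sigma\varphi(t)$. Hence $\sigma$ shrinks geometrically until $\sigma\varphi(t)/r=O(\epsilon)$. Up to a constant, $\sigma\varphi(t)/r$ also bounds the disagreement with the target, which finishes the proof.

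This removes the following parts of the DKTZ argument:

- the sensitivity analysis for a misplaced band (their Lemma 4.3, Claim C.4, and Lemma C.5);
- the separate bound on the gradient norm (their Lemma B.2);
- the contraction argument that tolerates wrong steps (their Claim 4.4, Lemma 4.5, and Corollary C.8);
- the separate analysis of the initial vector, which becomes the case $\mathbf w=\mathbf 0$ of our estimate.

Their non-convex feasibility program is not needed either, although Appendix B recovers its guarantee in a few lines.

### 1.3. Related Work

The closest work is DKTZ. Besides the losses and the update, we take from it the estimate of the threshold from the label frequency and the initialization at $\mathbf E[y\mathbf x]$. The Gaussian integral and the truncation step in Section 3 also appear there (Claim B.9 and the proof of Lemma B.4). The first bound of Lemma 4.3 below is due to Diakonikolas et al. (2018). We prove each of these facts where we use it. What is new is the choice of band and the resulting approximation of the whole gradient vector at every scale.

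Shrinking bands around the current boundary go back to work on homogeneous halfspaces (Balcan et al., 2007; Awasthi et al., 2017). For first-order methods in that setting, see Yan & Zhang (2017), Diakonikolas et al. (2020), and Shen (2021).

For general thresholds, contraction by a constant factor per step was known from a warm start. The membership-query learner of Diakonikolas et al. (2024) achieves it once a separate procedure has reduced the angle to $O(1/|t|)$. Zarifis et al. (2025) achieve it for monotone activations by Gaussian smoothing, and obtain their warm start by reducing to the halfspace problem studied here.

More recently, Racca et al. (2026) made the DKTZ learner differentially private, building on its original analysis. Zheng (2026) gave a polynomial-time constant-factor learner for log-concave marginals, using sum-of-squares moment estimation.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the Euclidean projection onto the unit ball. If $\mathbf w$ is a unit vector or zero, then $P_{\mathbf w}=\mathbf I-\mathbf w\mathbf w^\top$ is the orthogonal projection onto $\mathbf w^\perp$. In particular, $P_{\mathbf 0}=\mathbf I$. Expectations and probabilities involving $(\mathbf x,y)$ are over $\mathcal D$, and $\widehat{\mathbf E}$ denotes the average over the sample. Logarithms are natural.

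Let $Z\sim\mathcal N(0,1)$ have density $\varphi$ and distribution function $\Phi$. Since $\varphi'(z)=-z\varphi(z)$, every $b\in\mathbb R$ satisfies

$$\mathbf E[Z\,\mathrm{sign}(Z+b)]=\mathbf E\big[|Z|\,\mathbb 1\{|Z|>|b|\}\big]=2\varphi(b). \tag{1}$$

In particular, $\Phi(-|b|)\le\varphi(b)/|b|$, where $1/0=\infty$.

Given a threshold $t$, define

$$\mathbf g(\mathbf w,a)=\mathbf E\big[y\,P_{\mathbf w}\mathbf x\;\mathbb 1\{|\mathbf w\cdot\mathbf x+t|\le a\}\big],$$

and let $\widehat{\mathbf g}(\mathbf w,a)$ be the same expression with $\widehat{\mathbf E}$ in place of $\mathbf E$.

## 3. Structural Result: The Gradient on a Wide Band

The vector $\mathbf g(\mathbf w,a)$ will be the negative gradient of our loss. We show that, for the right width $a$, it is close to a known multiple of $P_{\mathbf w}\mathbf w^*$.

**Lemma 3.1** (Gradient Approximation)**.** *Let $\mathcal D$ have standard normal $\mathbf x$-marginal. Let $f(\mathbf x)=\mathrm{sign}(\mathbf w^*\cdot\mathbf x+t)$, with $\|\mathbf w^*\|=1$ and $t\in\mathbb R$, satisfy $\mathbf{Pr}[f(\mathbf x)\ne y]\le\eta$. Let $\sigma>0$, and let $\mathbf w$ be a unit vector or zero with $\|\mathbf w-\mathbf w^*\|\le\sigma$. Then, for $r=2+|t|\sigma$,*

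$$\left\|\frac{\mathbf g(\mathbf w,\sigma r)}{2\varphi(t)}-P_{\mathbf w}\mathbf w^*\right\|\le\frac\sigma8+\frac{2r\eta}{\varphi(t)} .$$

*Proof.* Write $P=P_{\mathbf w}$ and $z=\mathbf w\cdot\mathbf x$, and let $B$ be the event $|z+t|\le\sigma r$. The vector $P\mathbf x$ is a standard Gaussian on $\mathbf w^\perp$, independent of $z$. Also, $s:=\|P\mathbf w^*\|=\|P(\mathbf w^*-\mathbf w)\|\le\sigma$.

*The clean labels.* We claim that

$$\mathbf E[f(\mathbf x)P\mathbf x\,\mathbb 1_B]=2\varphi(t)\,\alpha\,P\mathbf w^*\quad\text{for some }\alpha\in[0.95,1], \tag{2}$$

$$\mathbf{Pr}[B]\le2\sigma r\,e^{r^2}\varphi(t). \tag{3}$$

If $\mathbf w=\mathbf 0$, then $\sigma\ge1$ and $r\ge2+|t|$, so $B$ always holds. Then (2) follows from (1) with $\alpha=1$, and the right side of (3) exceeds $e^{4+t^2}\varphi(t)>1$.

Now let $\mathbf w$ be a unit vector. On $B$ we have $\varphi(z)\le\varphi(t)e^{|t|\sigma r}\le\varphi(t)e^{r^2}$, which gives (3). If $s=0$, both sides of (2) vanish. Otherwise, write $\mathbf w^*=c\mathbf w+s\mathbf v$, where $\mathbf v\perp\mathbf w$ is a unit vector. By (1),

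$$\mathbf E[f(\mathbf x)P\mathbf x\mid z]=2\varphi\Big(\frac{cz+t}{s}\Big)\mathbf v .$$

Since $c^2+s^2=1$, we have $\varphi(z)\varphi(\frac{cz+t}{s})=\varphi(t)\varphi(\frac{z+ct}{s})$. Therefore

$$\mathbf E[f(\mathbf x)P\mathbf x\,\mathbb 1_B]=2\varphi(t)\,\mathbf v\int_{|z+t|\le\sigma r}\varphi\Big(\frac{z+ct}{s}\Big)\mathrm dz=2\varphi(t)\,\mathbf{Pr}\big[|(1-c)t+sZ|\le\sigma r\big]\,s\mathbf v .$$

Here $s\mathbf v=P\mathbf w^*$. Moreover, $1-c=\|\mathbf w-\mathbf w^*\|^2/2\le\sigma^2$ and $s\le\sigma$, so the last event holds whenever $|Z|\le2$. Its probability thus exceeds $0.95$, proving (2).

*The corrupted labels.* For every unit vector $\mathbf u\perp\mathbf w$ and every $R\ge0$,

$$|(y-f(\mathbf x))\,\mathbf u\cdot\mathbf x|\,\mathbb 1_B\le2R\,\mathbb 1\{y\ne f(\mathbf x)\}+2|\mathbf u\cdot\mathbf x|\,\mathbb 1\{|\mathbf u\cdot\mathbf x|>R\}\,\mathbb 1_B .$$

Take expectations, using (1) and the independence of $\mathbf u\cdot\mathbf x$ and $z$. Maximizing over $\mathbf u$ gives

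$$\big\|\mathbf E[(y-f(\mathbf x))P\mathbf x\,\mathbb 1_B]\big\|\le2R\eta+4\,\mathbf{Pr}[B]\,\varphi(R). \tag{4}$$

Combining (2), (3), and (4) with $R=2r$, we obtain

$$\left\|\frac{\mathbf g(\mathbf w,\sigma r)}{2\varphi(t)}-P\mathbf w^*\right\|\le0.05\,\sigma+\frac{2r\eta}{\varphi(t)}+\frac{4re^{-r^2}}{\sqrt{2\pi}}\,\sigma .$$

As $r\ge2$, the last term is at most $8e^{-4}\sigma/\sqrt{2\pi}<0.06\,\sigma$. Since $0.05+0.06<1/8$, the lemma follows. ∎

## 4. Learning LTFs via Online Gradient Descent

Let $\rho_a(z)=\max(-a,\min(z,a))$ be the ramp of half-width $a$, and consider the loss

$$\widehat{\mathcal L}_a(\mathbf w)=-\widehat{\mathbf E}\Big[y\,\rho_a\Big(\frac{\mathbf w\cdot\mathbf x}{\|\mathbf w\|}+t\Big)\Big].$$

Up to an additive constant, this is the DKTZ loss centered at $-t$. As in their work, the ramp is assigned derivative $1$ at its two corners. At a unit vector $\mathbf w$, the gradient of $\mathbf w\cdot\mathbf x/\|\mathbf w\|$ is $P_{\mathbf w}\mathbf x$. Hence $\nabla\widehat{\mathcal L}_a(\mathbf w)=-\widehat{\mathbf g}(\mathbf w,a)$.

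> **Algorithm 1** Online Projected Gradient Descent with Wide Bands
>
> **Input:** $\epsilon$ and $N$ labeled examples, of which $N_+$ have label $+1$.
>
> 1. Set $t=\Phi^{-1}\big(\frac{N_++1}{N+2}\big)$ and $\lambda=1/(2\varphi(t))$.
> 2. Set $\mathbf w^{(0)}=\widehat{\mathbf E}[y\mathbf x]/\|\widehat{\mathbf E}[y\mathbf x]\|$, or any unit vector if $\widehat{\mathbf E}[y\mathbf x]=\mathbf 0$.
> 3. Let $\sigma_k=(3/4)^k$, $r_k=2+|t|\sigma_k$, and $a_k=\sigma_kr_k$. Let $T$ be the least $k\ge0$ with $\sigma_k\varphi(t)<50\,r_k\epsilon$.
> 4. For $k=0,\dots,T-1$, set $\mathbf w^{(k+1)}=\Pi\big(\mathbf w^{(k)}-\lambda\nabla\widehat{\mathcal L}_{a_k}(\mathbf w^{(k)})\big)$.
> 5. Return $(\mathbf w^{(T)},t)$.

**Theorem 4.1** (Online Gradient Descent Learner)**.** *There is a universal constant $C_0$ for which the following holds. Let $\epsilon,\delta\in(0,1/2)$, let $\mathcal D$ be $\epsilon$-corrupted, and let $N\ge C_0(d\log(1/\epsilon)+\log(1/\delta))/\epsilon^2$. On $N$ i.i.d. samples from $\mathcal D$, Algorithm 1 takes $T\le\lceil4\log(1/\epsilon)\rceil$ steps and runs in time $O(Nd\log(1/\epsilon))$. With probability at least $1-\delta$,*

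$$\mathbf{Pr}[\mathrm{sign}(\mathbf w^{(T)}\cdot\mathbf x+t)\ne y]\le503\,\epsilon .$$

The first ingredient says that adding an approximation of $P_{\mathbf w}\mathbf w^*$ to $\mathbf w$ improves the distance bound.

**Lemma 4.2** (Contraction)**.** *Let $\mathbf w,\mathbf w^*$ be unit vectors with $\|\mathbf w-\mathbf w^*\|\le\sigma\le1$. Let $\mathbf h\perp\mathbf w$ satisfy $\|\mathbf h-P_{\mathbf w}\mathbf w^*\|\le\sigma/4$. Then $\Pi(\mathbf w+\mathbf h)$ is a unit vector within distance $3\sigma/4$ of $\mathbf w^*$.*

*Proof.* The projection is a unit vector because $\|\mathbf w+\mathbf h\|\ge1$. The vector $\mathbf w+P_{\mathbf w}\mathbf w^*-\mathbf w^*=(1-\mathbf w\cdot\mathbf w^*)\mathbf w$ has norm at most $\sigma^2/2\le\sigma/2$. Thus $\|\mathbf w+\mathbf h-\mathbf w^*\|\le3\sigma/4$, and applying $\Pi$ does not increase the distance to $\mathbf w^*$. ∎

The second ingredient converts distance into classification error.

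**Lemma 4.3** (Disagreement)**.** *For unit vectors $\mathbf w,\mathbf w^*$ and $t\in\mathbb R$,*

$$\mathbf{Pr}[\mathrm{sign}(\mathbf w\cdot\mathbf x+t)\ne\mathrm{sign}(\mathbf w^*\cdot\mathbf x+t)]\le2\varphi(t)\min\big(\|\mathbf w-\mathbf w^*\|,\,1/|t|\big).$$

*Proof.* Let $\theta$ be the angle between the two vectors. Project $\mathbf x$ onto a plane containing them, adding a dummy coordinate if $d=1$. The projection has uniform direction, independent of its length, and its length is at least $|t|$ with probability $e^{-t^2/2}$.

On circles about the origin of radius below $|t|$, the classifiers agree. On any other such circle, their positive regions are arcs that differ by a rotation through $\theta$, so they disagree on at most a $\theta/\pi$ fraction of it. The disagreement is therefore at most $(\theta/\pi)e^{-t^2/2}$. The first bound follows from $\theta/\pi\le\sin(\theta/2)=\|\mathbf w-\mathbf w^*\|/2$ and $e^{-t^2/2}\le4\varphi(t)$.

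For the second bound, each classifier differs from the constant $\mathrm{sign}(t)$ with probability $\Phi(-|t|)\le\varphi(t)/|t|$. ∎

The last ingredient is a routine uniform convergence bound, proved in Appendix A. It allows all steps to share one sample.

**Claim 4.4** (Sampling Error)**.** *For $N$ as in Theorem 4.1, both of the following hold with probability at least $1-\delta$:*

1. *$\big|\frac{N_++1}{N+2}-\mathbf{Pr}[y=1]\big|\le\epsilon$.*
2. *$\big\|(\widehat{\mathbf E}-\mathbf E)[y\mathbf x\,\mathbb 1\{\mathbf w\cdot\mathbf x\in I\}]\big\|\le\epsilon$ for all $\mathbf w\in\mathbb R^d$ and all closed intervals $I$.*

### 4.1. Proof of Theorem 4.1

Fix a sample satisfying Claim 4.4. The rest of the argument is deterministic.

**Threshold.** Both $\Phi(t)$ and $\Phi(t^*)$ are within $\epsilon$ of $\mathbf{Pr}[y=1]$. The halfspaces with weight vector $\mathbf w^*$ and thresholds $t,t^*$ thus disagree with probability $|\Phi(t)-\Phi(t^*)|\le2\epsilon$. Hence $f(\mathbf x)=\mathrm{sign}(\mathbf w^*\cdot\mathbf x+t)$ has error at most $\eta=3\epsilon$.

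**Gradients.** Let $k<T$, so that $r_k\epsilon/\varphi(t)\le\sigma_k/50$. Let $\mathbf w$ be a unit vector or zero with $\|\mathbf w-\mathbf w^*\|\le\sigma_k$. Claim 4.4 gives $\|\widehat{\mathbf g}(\mathbf w,a_k)-\mathbf g(\mathbf w,a_k)\|\le\epsilon$. Together with Lemma 3.1 and $r_k\ge2$, this yields

$$\|\lambda\widehat{\mathbf g}(\mathbf w,a_k)-P_{\mathbf w}\mathbf w^*\|\le\frac{\sigma_k}8+\frac{(6r_k+\frac12)\epsilon}{\varphi(t)}\le\frac{\sigma_k}8+\frac{25}{4}\cdot\frac{r_k\epsilon}{\varphi(t)}\le\frac{\sigma_k}4. \tag{5}$$

**Iterates.** We show that $\|\mathbf w^{(T)}-\mathbf w^*\|\le2\sigma_T$. For $T=0$, this holds for any two unit vectors. For $T\ge1$, apply (5) with $k=0$ and $\mathbf w=\mathbf 0$. Since $a_0\ge|t|$, it reads $\|\lambda\widehat{\mathbf E}[y\mathbf x]-\mathbf w^*\|\le1/4$. Normalizing moves $\lambda\widehat{\mathbf E}[y\mathbf x]$ by at most $1/4$, so $\|\mathbf w^{(0)}-\mathbf w^*\|\le1/2\le\sigma_0$.

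Now apply (5) and Lemma 4.2 inductively, with $\mathbf h=\lambda\widehat{\mathbf g}(\mathbf w^{(k)},a_k)$. For every $k\le T$, the iterate $\mathbf w^{(k)}$ is a unit vector within distance $\sigma_k$ of $\mathbf w^*$.

**Error.** We have $(2+|t|\sigma_T)\min(2\sigma_T,1/|t|)\le4\sigma_T+\sigma_T$. Lemma 4.3 and the definition of $T$ therefore give

$$\mathbf{Pr}[\mathrm{sign}(\mathbf w^{(T)}\cdot\mathbf x+t)\ne f(\mathbf x)]\le\frac{10\,\sigma_T\,\varphi(t)}{r_T}<500\,\epsilon .$$

Adding the error $3\epsilon$ of $f$ gives the stated bound.

**Runtime.** The stopping condition holds whenever $\sigma_k\le\epsilon$, so $T\le\lceil4\log(1/\epsilon)\rceil$. The algorithm evaluates $\Phi^{-1}$ and $\varphi$ once. The initialization and each step take $O(Nd)$ arithmetic operations. ∎

## A. Proof of Claim 4.4

The fraction $\frac{N_++1}{N+2}$ is within $1/N\le\epsilon/2$ of $N_+/N$. By Hoeffding's inequality, the first assertion fails with probability at most $2e^{-N\epsilon^2/2}\le\delta/2$.

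For the second assertion we use the classical symmetrization inequality (Pollard, 1984, Chapter II). If every function in a class $\mathcal F$ has variance at most $1$ and $N\ge8/\tau^2$, then for independent uniform signs $\xi_i$,

$$\mathbf{Pr}\Big[\sup_{F\in\mathcal F}|(\widehat{\mathbf E}-\mathbf E)F|>\tau\Big]\le4\,\mathbf{Pr}\Big[\sup_{F\in\mathcal F}\Big|\sum_{i=1}^N\xi_iF(\mathbf x^{(i)},y^{(i)})\Big|>\frac{N\tau}4\Big].$$

Fix a unit vector $\mathbf u$. Apply the inequality with $\tau=\epsilon/2$ to the functions $y(\mathbf u\cdot\mathbf x)\mathbb 1\{\mathbf w\cdot\mathbf x\in I\}$, indexed by $\mathbf w$ and $I$.

By the chi-squared tail bound, $\sum_i(\mathbf u\cdot\mathbf x^{(i)})^2\le2N$ except with probability $e^{-N/8}$. Condition on such a sample. Each set $\{\mathbf x:\mathbf w\cdot\mathbf x\in I\}$ is an intersection of two halfspaces, and halfspaces have VC dimension $d+1$. By Sauer's lemma, these sets cut out at most $(eN/(d+1))^{2(d+1)}$ subsets of the sample. For each subset, Hoeffding's inequality shows that the signed sum exceeds $N\epsilon/8$ in magnitude with probability at most $2e^{-N\epsilon^2/256}$.

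Finally, let $\mathbf u$ range over a $1/2$-net of the unit sphere of size at most $5^d$. Every vector $\mathbf v$ satisfies $\|\mathbf v\|\le2\max_{\mathbf u}|\mathbf u\cdot\mathbf v|$. The second assertion therefore fails with probability at most

$$4\cdot5^d\left(e^{-N/8}+2\Big(\frac{eN}{d+1}\Big)^{2(d+1)}e^{-N\epsilon^2/256}\right),$$

which is at most $\delta/2$ when $C_0$ is large enough. ∎

## B. The Non-Convex Feasibility Program

This appendix is not used above. It derives the structural result of DKTZ (their Theorem 1.3) from the same estimates.

**Corollary B.1.** *Let $\mathcal D$ have standard normal $\mathbf x$-marginal, and let $\mathrm{sign}(\mathbf w^*\cdot\mathbf x+t)$, with $t\in\mathbb R$, have error at most $\epsilon$. For a bounded closed interval $I$, put $L_I=\log(1+\mathbf{Pr}[Z\in I]/\epsilon)$. Call a unit vector $\mathbf w$ feasible if, for all such $I$,*

$$\big\|\mathbf E[yP_{\mathbf w}\mathbf x\,\mathbb 1\{\mathbf w\cdot\mathbf x\in I\}]\big\|\le4\sqrt e\,\epsilon\sqrt{L_I}.$$

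*Then $\mathbf w^*$ is feasible. Moreover, for every feasible $\mathbf w$, one of the two halfspaces $\mathrm{sign}(\pm\mathbf w\cdot\mathbf x+t)$ has error $O(\epsilon)$.*

*Proof.* At $\mathbf w=\mathbf w^*$, the clean labels contribute zero. The proof of (4) applies to any event determined by $\mathbf w\cdot\mathbf x$. With $R=\sqrt{2L_I}$, it bounds the norm by

$$2\epsilon\sqrt{2L_I}+\frac{4\epsilon}{\sqrt{2\pi}}(1-e^{-L_I})\le5\epsilon\sqrt{L_I},$$

where we used $1-e^{-L}\le\sqrt L$. Thus $\mathbf w^*$ is feasible.

If $\mathbf w$ is feasible, then so is $-\mathbf w$. We may therefore assume that $\mathbf w\cdot\mathbf w^*\ge0$ and $\sigma:=\|\mathbf w-\mathbf w^*\|>0$, which gives $\|P_{\mathbf w}\mathbf w^*\|\ge\sigma/\sqrt2$. Put $r=2+|t|\sigma$ and $M=\sigma\varphi(t)/(r\epsilon)$. By Lemma 3.1,

$$\|\mathbf g(\mathbf w,\sigma r)\|\ge\sigma\varphi(t)-4r\epsilon=(M-4)r\epsilon .$$

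For $I=[-t-\sigma r,-t+\sigma r]$, inequality (3) gives

$$L_I\le\log(1+2Mr^2e^{r^2})\le\log(1+M)+2r^2\le(M+2)r^2 .$$

Feasibility now forces $M-4\le4\sqrt{e(M+2)}$, so $M=O(1)$. By Lemma 4.3, the disagreement with the target is at most $6\sigma\varphi(t)/r=6M\epsilon=O(\epsilon)$. ∎
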